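# How Much Does Data Parallelism Help Markovian Data Loading? Nearly Tight Bounds for Homogeneous Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

When data loading is slow, consecutive minibatches are correlated. Stochastic data echoing models this by letting each of the $B$ slots of a minibatch follow its own Markov chain on the $N$ examples. We determine, up to logarithms, how many steps the best first-order algorithm needs in this model to reach $\mathbb E\|\nabla f\|^2\le\epsilon^2$ in unrestricted dimension. The losses are non-convex and $L$-smooth, with gradient dissimilarity $\sigma$ and initial gap $\Delta\ge\sigma\epsilon/L$. The slots are independent stationary copies of a known homogeneous chain, such as the echoing chain or a lazy walk on a vertex-transitive graph. Let $\gamma_1\le\gamma_2\le\cdots$ be its spectral gaps and $K=\min\{N-1,\lfloor\sigma^2/\epsilon^2\rfloor\}$. For $\log(\sigma/\epsilon)\lesssim B\le K$, the optimal number of steps is

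$$\frac{L\Delta}{\epsilon^2}\Bigg(1+\frac1B\Big(\sum_{j=B}^{K}\gamma_j^{-2}\Big)^{1/2}\Bigg),$$

up to logarithmic factors in the bound and in the lower summation index. Parallelism therefore divides the cost by $B$ and also removes about $B$ of the slowest modes. The speedup is linear for the echoing chain, but it is of order $B^{5/2}$ for a walk on a cycle, until the noiseless rate is reached.

## 1 Introduction

An accelerator can often compute gradients faster than its input pipeline can supply independent examples. Data echoing (Choi et al., 2019) fills the idle time by reusing the examples in memory. The paper *Sharper Analysis of Data Echoing and New Communication-Efficient Algorithm for Data Parallelism*, cited below as [SDE], gives a stochastic formulation. At every step, each slot of the minibatch is reloaded with probability $p$. The minibatch is thus a collection of $B$ independent Markov chains, which may be spread over several nodes. [SDE] analyzes SGD through the mixing time of one slot, and its bounds do not depend on $B$.

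We ask what the best algorithm can achieve with such a minibatch, for the echoing chain and for other loading chains. A natural guess is that $B$ slots work at most $B$ times faster than one, and that the mixing time of a slot sets the time scale. Both parts of this guess fail in general.

The reason is that independent slots are already spread over the dataset. Each slot only has to randomize within a region containing about a $1/B$ fraction of the data, which can take far less than a mixing time. Reweighting the slots then gives a nearly unbiased gradient, even though the current model was trained on the same slots. Our lower bound shows that nothing substantially faster is possible.

Our **contributions**, for homogeneous chains and under the assumptions of Section 3, are as follows:

- We prove a spectral lower bound for all randomized first-order algorithms, which may evaluate each loaded example at many points per step (Theorem 3.6).
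- For $\log(\sigma/\epsilon)\lesssim B\le K$, we give an algorithm that uses two points per step and matches this bound up to the logarithms described above (Theorem 4.2).
- We obtain speedups of order $B^{5/2}$, $B^{3/2}$ and $B^{7/6}$ on tori of dimension one, two and three. SGD with equal weights cannot remove even the slowest mode (Proposition 4.3 and Section 5).

**Notations.** $\|\cdot\|$ is the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We write $[N]=\{1,\dots,N\}$, and $\pi$ is the uniform distribution on $[N]$. The letters $c,C$ denote positive absolute constants. $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log N$ and $\log(\sigma/\epsilon)$. Our $\epsilon^2$ is the $\epsilon$ of [SDE].

## 2 Related Work

Agarwal et al. (2020) showed for convex losses that echoing accelerates the optimization term and preserves the statistical term. [SDE] treats non-convex losses. We adopt its sampling model and assumptions, but do not use its theorems (see Remark 4.4).

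**Markov-Chain Optimization.** SGD along one chain takes $\tilde O(\tau_{\rm mix}\epsilon^{-4})$ steps (Even, 2023; see also Beznosikov et al., 2023). Variance reduction gives $\epsilon^{-3}$ rates that depend on the mixing time (Peng, 2026). It also gives $\epsilon^{-2}$ rates that depend on the hitting time (Even, 2023) or the target time (Powell & Lyu, 2024). These results concern one stream of examples. On the cycle, each of these times is at least of order $N^2$, so a perfect linear speedup would give $N^2/B$. We obtain $N^2/B^{5/2}$. Our outer loop is a form of nested variance reduction (Zhou et al., 2018).

**Lower Bounds.** Even (2023) proved a hitting-time lower bound for one chain when only the average loss must be smooth. Our instance uses the gated chains and random rotations of Carmon et al. (2020) and Arjevani et al. (2023). Chen et al. (2026) localize noise with related weights. Hiding each direction weakly in many components is also the theme of Peng, Tang and Jia (2026), who treat individually smooth finite sums with free access to the components.

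**Random Walks.** Superlinear speedups from stationary starts are known for covering a graph (Broder et al., 1994; Rivera et al., 2023). For lazy reversible transitive chains, the untruncated quantity $(\sum_{j\ge1}\gamma_j^{-2})^{1/2}$ is comparable to the intersection time of two walks (Peres et al., 2017). Lemma 3.5 is a capacity version of the higher-order Cheeger inequalities of Lee et al. (2014) and Louis et al. (2012), and uses their idea of randomly rounding a spectral embedding. Our weights draw on multiple importance sampling (Veach & Guibas, 1995) and soft local times (Popov & Teixeira, 2015).

## 3 Markovian Minibatches and a Lower Bound

### 3.1 Preliminaries of Markov Chains

**Definition 3.1.** A transition matrix $P$ on $[N]$ is *homogeneous* if it is irreducible, symmetric and positive semidefinite, and $P^t(v,v)$ does not depend on $v$ for any $t$.

Write its eigenvalues as $1=\lambda_0>\lambda_1\ge\dots\ge\lambda_{N-1}\ge0$ and put $\gamma_j=1-\lambda_j$. Let $\phi_0=1,\phi_1,\dots$ be eigenfunctions that are orthonormal in $L^2(\pi)$. Spectral projectors are polynomials in $P$, so they have constant diagonal:

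$$\sum_{j:\lambda_j=\lambda}\phi_j(v)^2=\#\{j:\lambda_j=\lambda\}\qquad\text{for all }v,\lambda. \tag{1}$$

For a stationary copy $(X_t)$ of the chain, the Dirichlet form is $\mathcal E(\psi)=\frac12\mathbb E(\psi(X_1)-\psi(X_0))^2$.

### 3.2 The Model

We minimize $f(x)=\frac1N\sum_{v}f(x;v)$ over $\mathbb R^d$. The minibatch at step $t$ is $(z_{t,1},\dots,z_{t,B})$. Its slots are independent copies of a homogeneous chain $P$, each started from $\pi$.

**Assumption 3.2.** Every $f(\cdot;v)$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f(x;v)-\nabla f(x)\|\le\sigma$ for all $x,v$.

An algorithm knows $P$ and the problem parameters and may be randomized. At each step it sees the loaded indices and chooses at most $Q$ points. It then receives the values and gradients of all loaded losses at these points. Memory and arithmetic are unrestricted. After $T$ steps it outputs a point $\hat x$. Both algorithms of [SDE], with constant $p\le1-1/N$, have this form.

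**Definition 3.3.** $T^*$ is the least $T\ge1$ for which there is a finite $Q$ such that, in every dimension, some algorithm guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ under Assumption 3.2.

Throughout we assume $N\ge3$, $\epsilon\le\sigma/2$ and $\sigma\epsilon\le L\Delta$. We set

$$K=\min\{N-1,\lfloor\sigma^2/\epsilon^2\rfloor\},\qquad \Gamma(b)=\Big(\sum_{b\le j\le K}\gamma_j^{-2}\Big)^{1/2},$$

where an empty sum is zero.

### 3.3 The Lower Bound

Give each example a label $w_v\in\mathbb R^r$ with $\|w_v\|\le1$. Let $u=\frac1N\sum_vw_v$, and suppose $\theta=\|u\|>0$. Put $t_0=0$. Let $t_j$ be the first $s>t_{j-1}$ such that the projection of $u$ onto the span of the labels loaded at steps $t_{j-1}+1,\dots,s$ has norm greater than $\theta/4$. We call the interval $(t_{j-1},t_j]$ *phase $j$*.

**Lemma 3.4 (Phases Are Necessary).** *There is an absolute integer $C_0\ge2$ with the following property. Suppose that $\theta\ge C_0\epsilon/\sigma$ or that all labels are equal. If $M=\lfloor\theta L\Delta/(C_0\epsilon^2)\rfloor\ge1$, then $\mathbb P(t_M\le T^*)>1/4$.*

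To make phases long, we use many sets between which the chain moves slowly.

**Lemma 3.5 (Separated Sets).** *Let $r\ge1$ and $250^2\cdot4r\le k\le N-1$ be integers. There are disjoint sets $A_1,\dots,A_r$ with $\pi(A_i)\ge1/(250r)$, and functions $\psi_i$ equal to $1$ on $A_i$ and to $0$ on the other sets, such that*

$$\sum_i\mathcal E(\psi_i)\le2400\,\gamma_k\ln k.$$

When $r$ is much larger than $B$, the minibatch meets few of these sets at any one time. A phase then requires many trips between sets.

**Theorem 3.6.** *For every homogeneous $P$ and every $B\ge1$,*

$$T^*\ge c\,\frac{L\Delta}{\epsilon^2}\left(1+\frac{\Gamma(CB)}{B\ln^{3/2}K}\right).$$

The proofs are in Appendix A.

## 4 A Matching Algorithm for Data Parallelism

Set

$$R=\lceil8\sigma/\epsilon\rceil,\qquad b=\Big\lfloor\frac{B}{200\ln R}\Big\rfloor,\qquad \tau_k=\Big\lceil\frac{\ln N}{\gamma_k}\Big\rceil,\qquad S_k=\sum_{j=2b}^{\min\{k,N-1\}}\frac1{\gamma_j}.$$

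In this section, until Proposition 4.3, we assume $200\ln R\le B\le K$.

The main ingredient estimates the mean $\bar g$ of a function $g:[N]\to\mathbb R^d$ about as well as $k$ fresh examples would. It uses three operations:

- A *census* records the indices in all slots.
- A *draw* records the index in one slot and evaluates $g$ there.
- A *refill* takes a census, marks all slots unused, and waits $\tau_{2b}$ steps.

Anything not recorded is deliberately ignored. This keeps the undrawn slots random given the current model.

---
**Procedure** $\mathrm{Mean}(g,k)$

1. If $k\le B/4$: refill if fewer than $B/2+2k$ slots are unused. Then make $2k$ draws in one step, each from a uniformly random unused slot, which becomes used.
2. If $B/4<k<N$: take a census. Draw from every slot $\tau_k,2\tau_k,\dots,m\tau_k$ steps later, where $m=\lceil2k/B+4S_k/(b\tau_k)\rceil$. Then refill.
3. If $k\ge N$: draw from every slot for $m=\lceil2S_k/b\rceil$ consecutive steps. Then refill.
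4. Let $y_1,y_2,\dots$ be the drawn examples. In cases 1 and 2, let $p_i$ be the conditional law of $y_i$ given all earlier records, and put
$$\mu_i(v)=\min\Big\{\frac1N,\ \frac1k\sum_{l\le i}p_l(v)\Big\},\qquad I(g)=\sum_i\frac{\mu_i(y_i)-\mu_{i-1}(y_i)}{p_i(y_i)}\,g(y_i).$$
In case 3, put $I(g)=\frac1N\sum_{v\in\{y_1,y_2,\dots\}}g(v)$.
5. Return $I(g)+(1-I(1))\,g(y_1)$.
---

The laws $p_i$ are explicit in terms of $P$ (Appendix B.1). The weights credit each example with its conditional probability of being drawn, until it has received its share $1/N$.

---
**Algorithm 1** Nested Variance Reduction with Reweighted Slots

1. Set $x_0=0$, $\eta=1/(2L)$ and $n=\lceil8L\Delta/\epsilon^2\rceil$. Let $J$ be the largest integer with $4J2^J\le R$. Refill.
2. For $i=0,\dots,n-1$:
   - If $2^J$ divides $i$, set $d_i=\mathrm{Mean}(\nabla f(x_i;\cdot),R^2)$.
   - Otherwise, let $2^j$ be the largest power of two dividing $i$, and set
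   $$d_i=d_{i-2^j}+\mathrm{Mean}\big(\nabla f(x_i;\cdot)-\nabla f(x_{i-2^j};\cdot),\ (4J2^j)^2\big).$$
   - Set $x_{i+1}=x_i-\eta d_i$.
3. Return a uniformly random point among $x_0,\dots,x_{n-1}$.
---

### 4.1 Theoretical Analysis of Algorithm 1

**Lemma 4.1 (Estimation Without Mixing).** *After an initial refill, consider calls to $\mathrm{Mean}$ whose sizes $k\le R^2$ are fixed in advance. In each call, let $g$ and $G$ be determined by the records made before the call, with $\max_v\|g(v)-\bar g\|\le G\le2\sigma$. Then*

$$\|\mathrm{Mean}(g,k)-\bar g\|_{L^2}\le\frac{2\|G\|_{L^2}}{\sqrt k}+\frac{4\sigma}{R^2}.$$

*The total number of steps is $O\big(\sqrt b\,H+\sum_{\rm calls}(1+\sqrt k\,H)\big)$, where $H=\Gamma(b)\ln N/b$.*

**Theorem 4.2.** *Let $P$ be homogeneous and $200\ln R\le B\le K$. Under Assumption 3.2, Algorithm 1 uses $Q=2$ and achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ within*

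$$C\,\frac{L\Delta}{\epsilon^2}\left(1+\frac{\Gamma(b)}{B}\ln N\,\ln^3R\right)$$

*steps.*

Each call returns one weighted sum of gradients. If the nodes share their example indices, they therefore need only $O(L\Delta/\epsilon^2)$ rounds of vector communication.

Equal weights do not give this rate.

**Proposition 4.3.** *Let $P$ be homogeneous and $B\le\sigma^2/(4\epsilon^2)$. Consider minibatch SGD, or its local-averaging variant in [SDE], started at $0$ with deterministic step sizes. Let it output a node-averaged iterate at a time independent of the data. There is a quadratic problem satisfying Assumption 3.2 on which $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ requires*

$$T\ge\frac{\sigma^2}{4B\gamma_1\epsilon^2}.$$

*Remark 4.4.* Theorem 3.8 of [SDE] states a leading error term $16\eta L\sigma^2$ for echoed SGD, independent of $p$. This does not hold for small $p$. On a quadratic, the leading term is $(1+\lambda_1)\eta L\sigma^2/(2B\gamma_1)$ (Appendix B.3), which is larger when $B\gamma_1<1/32$. The proof of their Lemma A.4 cancels the second moment of a minibatch gradient against the squared norm of its conditional mean.

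## 5 Examples

For $200\ln R\le B\le cK$, Theorems 3.6 and 4.2 give $T^*=\tilde\Theta\big((1+\mathcal C)L\Delta/\epsilon^2\big)$, with $\mathcal C$ as follows.

| Chain in each slot | Gaps $\gamma_j$ | $\mathcal C$ |
|---|---|---|
| Echoing, $p\le1-1/N$ | $pN/(N-1)$ | $\sqrt K/(pB)$ |
| Lazy walk on a cycle | $\asymp(j/N)^2$ | $N^2/B^{5/2}$ |
| Lazy walk on a square torus | $\asymp j/N$ | $N/B^{3/2}$ |
| Lazy walk on a cubic torus | $\asymp(j/N)^{2/3}$ | $N^{2/3}/B^{7/6}$ |

### 5.1 The Echoing Chain

All modes of the echoing chain are equally slow, so removing $B$ of them changes little. The expected number of loads is at least $pBT^*=\tilde\Omega(\sqrt K\,L\Delta/\epsilon^2)$ for every $p$. Up to logarithms, $p$ can be lowered to $\sqrt K/B$ at no cost in steps. Below that value, the number of steps grows like $1/p$ and no further loads are saved.

### 5.2 Chains with Locality

A walk on a cycle models a reader that moves locally through stored data. Suppose $\sigma^2\asymp L\Delta$ and $B\le N^{4/5}$. By Proposition 4.3, Algorithm 1 is then faster than SGD in the worst case by a factor $\tilde\Omega(B^{3/2})$. If $B^{5/2}$ exceeds $L\Delta/\epsilon^2$ by a large enough polylogarithmic factor, the whole run ends before any slot has mixed.

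## 6 Conclusion

For a minibatch of homogeneous Markov chains, the complexity is governed by the modes with indices between roughly $B$ and $K$. The batch size removes the slower modes, and the target accuracy makes the faster ones irrelevant. Our bounds differ by logarithms, including one in the lower index, which matters for chains whose spectrum jumps near $B$. We do not settle inhomogeneous or unknown chains, very small batches, or batches larger than $K$. We also do not count the arithmetic needed to compute the weights.

## A Proof of the Lower Bound

### A.1 Proof of Lemma 3.4

**Construction.** Write $x=(x_1,\dots,x_M)$ with $x_j\in\mathbb R^{d_0}$, and let $U_j:\mathbb R^r\to\mathbb R^{d_0}$ be linear isometries. Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Put

$$\rho(y)=\frac y{\sqrt{1+\|y\|^2}},\quad q_j=\frac{\langle\rho(x_j),U_ju\rangle}\theta,\quad \beta_0=1,\quad\beta_j=\Psi(q_j),\quad s_j=\sum_{i=j}^M\beta_i,$$

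and define

$$h(x)=\theta\sum_{j=1}^M\Big(\frac{\|x_j\|^2}{100}-\beta_{j-1}(1+q_j)\Big),$$

$$h_v(x)=h(x)-\sum_{j=1}^M\beta_{j-1}e^{-s_j}\langle\rho(x_j),U_j(w_v-u)\rangle. \tag{2}$$

The average of the $h_v$ is $h$, and $h(0)-\inf h\le2\theta M$. We need three more properties.

**(a)** *For an absolute integer $C_1\ge1$, each $h_v$ is $C_1$-smooth and $\|\nabla h_v-\nabla h\|\le C_1$.*

Each summand of $h$ has bounded Hessian and involves at most two consecutive blocks. Since $\theta\le1$, the Hessian of $h$ is bounded.

For the sum in (2), differentiate along a unit vector $\xi=(\xi_1,\dots,\xi_M)$, and put $\xi_0=0$. Nonnegativity of $\Psi$ gives $(\Psi')^2\le2\|\Psi''\|_\infty\Psi$. Hence

$$|\beta_j'|\le C\sqrt{\beta_j}\,\|\xi_j\|,\quad|\beta_j''|\le C\|\xi_j\|^2,\quad|s_j'|\le C\sqrt{s_j},\quad|s_j''|\le C.$$

So $e^{-s_j}$ and its first two derivatives are bounded by $Ce^{-s_j/2}$. The inner product in (2) and its first two derivatives are bounded by $C$. The first two derivatives of the $j$th summand are therefore bounded by

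$$C\big(\beta_{j-1}e^{-s_j/2}+\|\xi_{j-1}\|^2\big).$$

The intervals $[s_j,s_j+\beta_{j-1}]$ have disjoint interiors and length at most one. Thus $\sum_j\beta_{j-1}e^{-s_j/2}\le\sqrt e\int_0^\infty e^{-s/2}ds$, which proves (a).

**(b)** *If $q_M<3/4$, then $\|\nabla h\|\ge\theta/50$.*

Let $j$ be the first index with $q_j<3/4$, and write $y=x_j$. Then $\beta_{j-1}=1$, so

$$\nabla_{x_j}h=\theta\,(y/50-a\nabla q_j)\quad\text{for some }a\ge1.$$

Let $\chi=\sqrt{1+\|y\|^2}$. The Jacobian of $\rho$ has radial eigenvalue $\chi^{-3}$ and tangential eigenvalue $\chi^{-1}$. If $\|y\|\le2$, the bracket has norm at least $5^{-3/2}-1/25>1/50$.

Otherwise write $U_ju/\theta=\cos\alpha\,\hat y+\sin\alpha\,\hat n$, where $\hat y=y/\|y\|$, $\hat n\perp\hat y$ is a unit vector and $\sin\alpha\ge0$. The inequality $q_j<3/4$ gives $\cos\alpha<0.84$. If $\cos\alpha\le0$, the radial component of the bracket is at least $2/50$. If $\cos\alpha>0$, the vector $\hat y-\chi^{-2}\cot\alpha\,\hat n$ is orthogonal to $\nabla q_j$ and has norm at most $2$. Its inner product with the bracket is $\|y\|/50\ge2/50$. This proves (b).

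**(c)** *Let $h_v^{(j)}$ be obtained from $h_v$ by setting $\beta_i=0$ for all $i\ge j$. It depends on the isometries only through $U_1,\dots,U_{j-1}$ and $U_jw_v$. It agrees with $h_v$ near any point where $q_i<1/2$ for all $i\ge j$.*

Indeed, apart from the regularizer, the terms with index greater than $j$ vanish. The two terms with index $j$ add up to $-\beta_{j-1}(\theta+\langle\rho(x_j),U_jw_v\rangle)$.

**Scaling.** Take $C_0=2\cdot10^4C_1$ and $\ell=100C_1\epsilon/(L\theta)$, and set

$$f(x;v)=\frac{L\ell^2}{C_1}\,h_v(x/\ell).$$

These losses are $L$-smooth, and the initial gap is at most $C_0M\epsilon^2/(L\theta)\le\Delta$. The dissimilarity is zero if all labels are equal, and otherwise it is at most $L\ell\le\sigma$. By (b), $\|\nabla f(x)\|\ge2\epsilon$ whenever $q_M(x/\ell)<3/4$. Below we express queries in the units of $h$.

**Hiding.** Suppose that $\mathbb P(t_M\le T)\le1/4$ for $T=T^*$, and take $Q$ from Definition 3.3. Choose $d_0\ge r+64M(QT+1)$, an algorithm that succeeds in dimension $Md_0$, and independent uniformly random isometries $U_j$. Condition on the algorithm's coins and on trajectories with $t_M\ge T+1$. Treat the output as a query at step $T+1$.

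Consider the modified run in which queries in phase $j$ are answered using $h_v^{(j)}$. By (c), a query in that phase is a function of $U_1,\dots,U_{j-1}$ and $U_j|_W$. Here $W$ is the span of the labels loaded at strictly earlier steps of the phase. The projection of $u$ onto $W$ has norm at most $\theta/4$. Writing $u^\perp$ for the remaining part of $u$, we get

$$q_j\le\frac14+\frac{\langle\rho(x_j),U_ju^\perp\rangle}\theta.$$

Given $U_1,\dots,U_{j-1}$ and $U_j|_W$, the vector $U_ju^\perp$ is uniform on a sphere of radius at most $\theta$ in dimension at least $d_0-r$. Chebyshev's inequality gives $\mathbb P(q_j\ge1/2)\le16/(d_0-r)$. The same bound holds for $q_i$ with $i>j$, because the query is independent of $U_i$.

By a union bound, none of these events occurs with probability at least $3/4$. In that case, (c) and induction on the steps show that the true run equals the modified run. Its output has $q_M<1/2$.

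Hence $\mathbb E\|\nabla f(\hat x)\|^2\ge(3/4)^2\cdot4\epsilon^2>\epsilon^2$. Some fixed choice of the isometries has the same property, which contradicts the success of the algorithm. $\square$

### A.2 Proof of Lemma 3.5

Let $n\ge k$ be the number of indices $j\ge0$ with $\gamma_j\le\gamma_k$. By (1), the vector $F(v)=n^{-1/2}(\phi_0(v),\dots,\phi_{n-1}(v))$ has unit norm. Put $\kappa(v,v')=\langle F(v),F(v')\rangle$. For independent uniform $v,v'$, and for one stationary transition, we have

$$\mathbb E\,\kappa(v,v')^2=1/n,\qquad\mathbb E[1-\kappa(X_0,X_1)]\le\gamma_k.$$

Let $a=\sqrt{2\ln k}$. For a standard Gaussian $\zeta\in\mathbb R^n$, define $e_\zeta(v)=\exp(a\langle\zeta,F(v)\rangle-a^2)$. Then

$$\mathbb E_\zeta\,e_\zeta(v)e_\zeta(v')=\exp\big(-a^2(1-\kappa(v,v'))\big). \tag{3}$$

Take a Poisson process on $\mathbb R^n\times(0,\infty)$ whose intensity $\Lambda$ is Gaussian measure times Lebesgue measure. For a point $\omega=(\zeta,y)$, let $\psi_\omega(v)$ be $2e_\zeta(v)/\sqrt y-1$ clipped to $[0,1]$. For each $v$,

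$$\Lambda\{\omega:\psi_\omega(v)=1\}=1,\qquad\Lambda\{\omega:\psi_\omega(v)>0\}=4.$$

In particular, only finitely many points of the process give a nonzero function.

Let the *cell* $V_\omega$ consist of those $v$ at which $\psi_\omega$ equals $1$ and all other functions of the process vanish. The cells are disjoint, and

$$\mathbb E\sum_\omega\pi(V_\omega)=e^{-4}.$$

Using (3) and splitting according to whether $\kappa>1/2$,

$$\mathbb E\sum_\omega\pi(V_\omega)^2\le\mathbb E\min\{e_\zeta(v)^2,e_\zeta(v')^2\}\le\mathbb E\,e^{-a^2(1-\kappa)}\le\frac4n+\frac1k\le\frac5k.$$

As a function of $s>0$, the clipped quantity $2s/\sqrt y-1$ has derivative $2y^{-1/2}\mathbf 1\{s^2<y<4s^2\}$. The square of this derivative integrates over $y$ to $4\ln4<6$. Cauchy–Schwarz and (3) give

$$\int(\psi_\omega(v)-\psi_\omega(v'))^2\,d\Lambda\le6\,\mathbb E_\zeta(e_\zeta(v)-e_\zeta(v'))^2\le12a^2(1-\kappa(v,v')).$$

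Consequently $\mathbb E\sum_\omega\mathcal E(\psi_\omega)\le12\gamma_k\ln k$.

Since $e^{-4}-\frac1{200}-\frac1{200}>\frac1{125}$, some realization satisfies

$$\sum_\omega\pi(V_\omega)-\frac k{1000}\sum_\omega\pi(V_\omega)^2-\frac{\sum_\omega\mathcal E(\psi_\omega)}{2400\gamma_k\ln k}\ge\frac1{125}.$$

The first sum is at most one, so the total energy is at most $2400\gamma_k\ln k$. Cells of mass above $1000/k$ contribute negatively to the first two terms. The remaining cells therefore have total mass at least $1/125$, and each has mass at most $1000/k\le1/(250r)$.

Greedily form $r$ groups of these cells, each with mass between $1/(250r)$ and $2/(250r)$. Let $A_i$ be the union of group $i$, and let $\psi_i$ be the maximum of its functions. The boundary values are as required. The Dirichlet form of a maximum is at most the sum of the Dirichlet forms, which gives the energy bound. $\square$

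### A.3 Proof of Theorem 3.6

First take all labels equal to $1$. Then $\theta=1$ and $t_j=j$. Lemma 3.4 and $T^*\ge1$ give

$$T^*\ge L\Delta/(2C_0\epsilon^2). \tag{4}$$

Next let $C_2=(250C_0)^2$, fix an integer $k$ with $32C_2B\le k\le K$, and put $r=\lfloor k/C_2\rfloor\ge32B$. (If there is no such $k$, then (4) already proves the theorem.) Take the sets of Lemma 3.5. Label $v\in A_i$ by $\mathbf e_i/(250r\pi(A_i))$, where $\mathbf e_i$ is the $i$th coordinate vector, and label all other examples by $0$. Then

$$u=\frac1{250r}\sum_i\mathbf e_i,\qquad\theta=\frac1{250\sqrt r}\ge\frac{C_0}{\sqrt k}\ge\frac{C_0\epsilon}\sigma.$$

Since $\sigma\epsilon\le L\Delta$, we have $M\ge1$, and hence $M\ge\theta L\Delta/(2C_0\epsilon^2)$.

Say that a slot *departs* at step $s$ if it is in some $A_i$ at that step and its next visit to $\bigcup_lA_l$ is to a different set. A completed phase meets more than $r/16$ of the sets. A slot that meets $m$ sets during a phase departs at least $m-1$ times during it. Each completed phase therefore contains at least $r/16-B\ge r/32$ departures.

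We use the Dirichlet principle (Bovier & den Hollander, 2015, Chapter 7). For disjoint nonempty sets $A,A'$ and a stationary reversible chain, it states that

$$\mathbb P(X_0\in A,\text{ and the next visit to }A\cup A'\text{ is to }A')=\min\{\mathcal E(\psi):\psi|_A=1,\ \psi|_{A'}=0\}.$$

Apply it with $A=A_i$ and $A'=\bigcup_{l\ne i}A_l$, and sum over $i$. The expected number of departures in $T^*$ steps is then at most $2400BT^*\gamma_k\ln k$. Lemma 3.4 and Markov's inequality give

$$\frac14<\mathbb P(t_M\le T^*)\le\frac{32\cdot2400\,BT^*\gamma_k\ln k}{Mr}.$$

Therefore

$$T^*\ge c\,\frac{L\Delta}{\epsilon^2}\cdot\frac{\sqrt k}{B\gamma_k\ln K}.$$

Finally, $\Gamma(32C_2B)^2\le\ln K\cdot\max_k(k/\gamma_k^2)$ over the same range of $k$. Choose the maximizing $k$ and average with (4). $\square$

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

**Conditional laws.** The sizes of the calls are fixed, so all census and draw times are deterministic. The choices of slots are independent of the chains. Records include which slots were drawn. Independence of the slots and the Markov property give the following laws.

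In case 1, let the last census be at step $s$, let the current step be $s+\ell$, and let $\mathcal U$ be the set of unused slots. Then $\ell\ge\tau_{2b}$, $|\mathcal U|\ge B/2$, and

$$p_i(v)=\frac1{|\mathcal U|}\sum_{a\in\mathcal U}P^\ell(z_{s,a},v).$$

In case 2, $p_i=P^{\tau_k}(z,\cdot)$, where $z$ is the previous recorded index of the slot being drawn.

**Error decomposition.** In cases 1 and 2, let $\mu$ be the last $\mu_i$. Subtracting the conditional mean of each summand gives

$$I(g)=\mathcal M(g)+\sum_v\mu(v)g(v),$$

where $\mathcal M(g)$ is a sum of martingale differences. Every weight in $I$ lies in $[0,1/k]$. If $\max_v\|g(v)\|\le G$, the $i$th summand has conditional second moment at most $(G^2/k)\sum_v(\mu_i(v)-\mu_{i-1}(v))$. These bounds telescope, so

$$\mathbb E\big[\|\mathcal M(g)\|^2\mid\text{records before the call}\big]\le G^2/k.$$

In case 3 the same decomposition holds with $\mathcal M=0$ and $\mu(v)=\mathbf 1\{v\text{ is drawn}\}/N$.

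Put $D=1-\sum_v\mu(v)\in[0,1]$ and $\tilde g=g-\bar g$. Since $\tilde g$ has mean zero and $\mu\le1/N$, we have $\|\sum_v\mu(v)\tilde g(v)\|\le GD$. The error of the call is $I(\tilde g)+(1-I(1))\tilde g(y_1)$. Its norm is at most

$$\|\mathcal M(\tilde g)\|+G|\mathcal M(1)|+4\sigma D.$$

The error bound will follow from $\mathbb ED\le R^{-4}$. This is an unconditional statement about stationary chains, so it is unaffected by the dependence of $g$ on the past.

**Coverage.** Fix $v$. For one stationary chain, define

$$Z=\frac Nm\sum_{i=0}^{m-1}P^\ell(X_{it},v).$$

Then $Z\ge0$ and $\mathbb EZ=1$. Expanding in eigenfunctions and using (1),

$$\mathbb EZ^2=\sum_{j\ge0}\frac{\lambda_j^{2\ell}}{m^2}\sum_{i,i'=0}^{m-1}\lambda_j^{t|i-i'|}.$$

The indices $j<2b$ contribute at most $2b$. For the others we use $m^{-2}\sum_{i,i'}\lambda^{t|i-i'|}\le\min\{1,\,2/(m(1-\lambda^t))\}$. Their total is at most $b$ in each of the three cases:

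1. If $m=1$ and $\ell\ge\tau_{2b}$, it is at most $N\cdot N^{-2}\le b$.
2. If $\ell=t=\tau_k$, use $\lambda_j^t/(1-\lambda_j^t)\le1/(t\gamma_j)$, and $\lambda_j^t\le1/N$ for $j>k$. The total is at most $2(S_k+1/\gamma_k)/(mt)\le4S_k/(mt)\le b$.
3. If $\ell=0$ and $t=1$, it is at most $2S_k/m\le b$.

Thus $\mathbb EZ^2\le3b$, and nonnegativity gives $\mathbb Ee^{-sZ}\le\exp(-s+3bs^2/2)$ for $s\ge0$. Let $\bar Z$ be an average of at least $B/2$ independent copies. Taking $s=1/(6b)$ yields

$$\mathbb P(\bar Z<1/2)\le e^{-B/(48b)}\le R^{-4}. \tag{5}$$

In case 1, each $Np_i(v)$ is such an average, since $\mathcal U$ is independent of the chains. By convexity,

$$1-N\mu(v)\le\frac1{2k}\sum_{i=1}^{2k}\big(1-2Np_i(v)\big)_+.$$

In case 2, $N\sum_ip_i(v)=mB\bar Z\ge2k\bar Z$, so $\bar Z\ge1/2$ implies $\mu(v)=1/N$. In case 3, $\bar Z\ge1/2$ implies that $v$ is drawn. In every case (5) gives $\mathbb E[1-N\mu(v)]\le R^{-4}$. Averaging over $v$ proves $\mathbb ED\le R^{-4}$.

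**Time.** Since $2b\le K$, we have $\Gamma(b)\ge\sqrt b/\gamma_{2b}$. A refill therefore takes $O(\sqrt b\,H)$ steps.

A refill in case 1 occurs only when the draws since the previous refill, together with those of the current call, exceed $B/2$. Each draw is counted at most twice in this way. There are thus at most $8\sum k/B$ such refills, where the sum runs over calls in case 1. Since $\sqrt{kb}\le B$, their amortized cost is $O(\sqrt k\,H)$ per call.

For cases 2 and 3, note that $\min\{k,N-1\}\le162K$ and $b\le K/2$. The terms $\gamma_j^{-2}$ are nonincreasing, so Cauchy–Schwarz gives $S_k\le18\sqrt k\,\Gamma(b)$. This bounds case 3. In case 2 we have $k>B/4\ge4b$, which gives $k/\gamma_k\le2S_k$. Hence

$$m\tau_k\le\frac{6k\tau_k}B+\frac{4S_k}b\le\frac{24S_k\ln N}B+\frac{4S_k}b=O(\sqrt k\,H).$$

The closing refill also takes $O(\sqrt k\,H)$ steps. $\square$

### B.2 Proof of Theorem 4.2

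**Accuracy.** Let $e_i=d_i-\nabla f(x_i)$. Passing from $i$ to $i-2^j$ clears the lowest nonzero binary digit. So $e_i$ is the error of one call of size $R^2$, plus the errors of at most one call at each level $j<J$.

Apply Lemma 4.1 with $G=\sigma$ to the first call. For a call made at iteration $m$ and level $j$, apply it with $G=\min\{2\sigma,2L\|x_m-x_{m-2^j}\|\}$. Since $J+1\le R/2$,

$$\|e_i\|_{L^2}\le\frac{4\sigma}R+\sum_{(m,j)}\frac{L\|x_m-x_{m-2^j}\|_{L^2}}{J2^j},$$

where the sum runs over the difference calls that make up $e_i$. By Cauchy–Schwarz,

$$\mathbb E\|e_i\|^2\le\frac{32\sigma^2}{R^2}+\frac{2L^2\eta^2}J\sum_{(m,j)}2^{-j}\sum_{l=m-2^j}^{m-1}\mathbb E\|d_l\|^2.$$

The call $(m,j)$ occurs in $e_i$ only for $m\le i<m+2^j$. At a fixed level, the windows $[m-2^j,m)$ are disjoint. Summing over $i$ gives

$$\sum_{i<n}\mathbb E\|e_i\|^2\le\frac{n\epsilon^2}2+\frac12\sum_{i<n}\mathbb E\|d_i\|^2.$$

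Smoothness and $\eta=1/(2L)$ give

$$f(x_{i+1})\le f(x_i)-\frac\eta2\Big(\|\nabla f(x_i)\|^2+\frac12\|d_i\|^2-\|e_i\|^2\Big).$$

Summing and taking expectations, we obtain

$$\frac1n\sum_{i<n}\mathbb E\|\nabla f(x_i)\|^2\le\frac{4L\Delta}n+\frac{\epsilon^2}2\le\epsilon^2.$$

**Time.** There are at most $n/2^j$ calls at level $j$ and at most $1+n/2^J$ calls of size $R^2$. Maximality of $J$ gives $R/2^J<8(J+1)$. Therefore $\sum_{\rm calls}\sqrt k=O(nJ^2+R)$.

We also have $\sqrt b\le R=O(n)$, because $\sigma\epsilon\le L\Delta$. Lemma 4.1 now bounds the number of steps by $O(n(1+J^2H))$. Substitute $J=O(\ln R)$ and $b\ge B/(400\ln R)$. $\square$

### B.3 Proof of Proposition 4.3 and Remark 4.4

Let $F(v)$ list the eigenfunctions with eigenvalue $\lambda_1$, divided by the square root of their number. By (1), $\|F(v)\|=1$. Also $F$ has mean zero, and $\mathbb E\langle F(X_s),F(X_{s'})\rangle=\Sigma_{ss'}:=\lambda_1^{|s-s'|}$. Take

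$$f(x;v)=\frac L2\|x\|^2-\langle a+\sigma F(v),x\rangle,\qquad\|a\|^2=2L\Delta.$$

Assumption 3.2 holds. All losses have the same Hessian, so the node average follows minibatch SGD for any averaging schedule. Each averaged iterate therefore satisfies $L\bar x=\sum_{s\le T}\alpha_s(a+\sigma\bar F_s)$. Here the $\alpha_s$ are deterministic, and $\bar F_s$ is the minibatch average of $F$. With $A=\sum_s\alpha_s$,

$$\mathbb E\|\nabla f(\bar x)\|^2=2L\Delta(1-A)^2+\frac{\sigma^2}B\,\alpha^\top\Sigma\alpha.$$

For $T\ge2$, the vector $\nu=(1,\gamma_1,\dots,\gamma_1,1)$ satisfies $\Sigma\nu=(1+\lambda_1)\mathbf 1$. Cauchy–Schwarz for the form $\Sigma$ then gives $\alpha^\top\Sigma\alpha\ge A^2/(1+\gamma_1T)$. This also holds for $T=1$. Since $(1-A)^2+A^2\ge1/2$,

$$\mathbb E\|\nabla f(\bar x)\|^2\ge\min\Big\{L\Delta,\ \frac{\sigma^2}{2B(1+\gamma_1T)}\Big\}.$$

The proposition follows from $L\Delta>\epsilon^2$ and $B\le\sigma^2/(4\epsilon^2)$.

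For Remark 4.4, take $a=0$ and a constant step $\eta\asymp T^{-1/2}$, as prescribed in [SDE]. Put $\varrho=1-\eta L$. The mean squared gradient converges, on the time scale $1/\eta=o(T)$, to

$$\frac{\eta^2L^2\sigma^2}B\cdot\frac{1+\varrho\lambda_1}{(1-\varrho^2)(1-\varrho\lambda_1)}.$$

For a fixed chain, its average over the run is therefore $(1+o(1))(1+\lambda_1)\eta L\sigma^2/(2B\gamma_1)$ as $T\to\infty$. $\square$
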